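\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[skip=5pt plus1pt, indent=0pt]{parskip}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{prop}{Property}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}

\title{A Short Proof of the Recovery Guarantee\\ for Spectral Partitioning of Species Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A divide-and-conquer method for species tree reconstruction must split the species in agreement with a tree that it does not yet know. The \texttt{SDSR} algorithm of Reshef et al.\ does so with the Fiedler vector of a similarity graph, averaged over many genes. Their main theorem bounds the number of genes that suffice for a correct split under the multispecies coalescent model. We give a short, elementary proof of this theorem. Its key step is that if every similarity inside two groups exceeds every similarity between them, then the signs of the Fiedler vector recover the groups exactly. It then suffices to apply a Chernoff bound to each entry of the averaged matrix, with no eigenvector perturbation theory and no matrix concentration. The resulting bound is also stronger than the original one. It does not involve the imbalance of the tree, it has no factor polynomial in the number of species, and it is linear rather than quadratic in the inverse of the smallest expected similarity.
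\end{abstract}

\section{Introduction}

The history of a group of species is commonly inferred from many genes at once. This is difficult because the tree of a single gene may disagree with that of the species, and because accurate methods are slow on large inputs. To address both issues, Reshef, Glassman, Zuk, Aizenbud, Nadler and Jaffe \cite{sdsr} proposed \texttt{SDSR}, which extends the single-gene method \texttt{STDR} \cite{stdr}. It splits the species in two using the Fiedler vector of a similarity graph, reconstructs a tree for each part, and joins the two trees.

The main theorem of that work \cite[Theorem 4]{sdsr} gives a number of genes that guarantees a correct split under the multispecies coalescent (MSC) model. Its proof, the only one we are aware of, has several stages. The expected similarity matrix is shown to satisfy a rank-1 condition and a quartet condition, and an induction turns these into edge weights on a tree. A perturbation lemma from \cite{stdr} then gives the error in spectral norm that the Fiedler vector can tolerate. The matrix Bernstein inequality controls this error through the norm of the species similarity matrix, which is in turn bounded by an extremal argument over tree shapes. Asymptotic consistency \cite[Theorem 3]{sdsr} is proved separately, from the Davis--Kahan theorem and the partitioning theorem of \cite{stdr}. Perturbation arguments also underlie the analyses of hierarchical spectral clustering by Balakrishnan et al.\ \cite{bala} and by Lei et al.\ \cite{lei}. In all of these works, the conditions for exact recovery involve the balance of the split.

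Here we do not compare the empirical Fiedler vector to its population counterpart. We read off its signs directly from the order of the entries of the empirical matrix. This leads to the following results:
\begin{itemize}[leftmargin=*]
\item We prove the finite-gene guarantee of \cite{sdsr} with explicit constants and under a weaker requirement on the number of genes (Theorem \ref{thm:finite}). Apart from basic linear algebra, the only result that its proof quotes is the scalar Chernoff bound.
\item We prove the consistency theorem of \cite{sdsr} without its two non-degeneracy assumptions (Theorem \ref{thm:consistency}).
\end{itemize}

The ingredients have a long history. Atkins, Boman and Hendrickson \cite{atkins} studied the Fiedler vector in seriation by shifting all weights by a constant and applying Perron--Frobenius theory. Flipping the signs on one side of a partition is the standard switching operation for balanced signed graphs \cite{harary}; for its spectral use see \cite{kunegis,traag}. Knyazev \cite{knyazev} advocated the ordinary Laplacian for partitioning signed graphs, and Babul and Lambiotte \cite{sheep} found its lowest eigenvector for balanced complete graphs with weights $\pm1$. Our Lemma \ref{lem:separation} combines the shift with the switch. We know of no reference for it in this form, though it may be folklore. On the phylogenetic side, it is well known that averages of pairwise quantities over genes reflect the species tree \cite{liu,dnr,allman}, and Dasarathy, Nowak and Roch \cite{dnr} combined this fact with scalar concentration to analyze a distance-based method.

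Section \ref{sec:setting} fixes the model and the notation. Section \ref{sec:analysis} states the guarantees, and Section \ref{sec:discussion} comments on their scope. Complete proofs are in the three appendices.

\section{Problem Setting}\label{sec:setting}

We work in the setting of \cite[Section 5]{sdsr}. The species tree $\T$ is a rooted binary tree with terminal nodes $[m]=\{1,\dots,m\}$, where $m\ge2$. Every node $h$ has a time $\tau_h$, which is zero at the terminal nodes and strictly increases towards the root $r$. In particular, $\T$ is ultrametric. We write $h_{ij}$ for the most recent common ancestor (MRCA) of species $i$ and $j$, with $h_{ii}=i$, and we set $\tau_{ij}=\tau_{h_{ij}}$. The children of the root are $h_L$ and $h_R$, and the sets of species below them are $C_L$ and $C_R$. Both sets are \emph{clans}, meaning that each is cut off from the other species by a single edge.

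\paragraph{Gene trees.}
In the tree of gene $g$, two distinct species $i,j$ coalesce at a random time $\tau^g_{ij}>0$. Under the MSC model, the hazard rate of $\tau^g_{ij}$ is zero up to time $\tau_{ij}$. The two lineages then follow the path from $h_{ij}$ to the root, and the hazard rate is $\lambda(e)>0$ while they are on edge $e$, and $\lambda_0>0$ above the root. The trees of the genes $g=1,\dots,K$ are i.i.d.

\paragraph{Similarity measure.}
Sequences evolve along each gene tree by the GTR model with rate matrix $Q$. Let $\kappa=-4\operatorname{tr}(Q)>0$ and $\tau^g_{ii}=0$. The exact similarity matrix of gene $g$ \cite[Eq.\ (10)]{sdsr} and the average over all genes are
\begin{equation}\label{eq:similarity}
S^g_{ij}=e^{-\kappa\tau^g_{ij}}\in(0,1],\qquad \bar S=\frac1K\sum_{g=1}^K S^g .
\end{equation}

\paragraph{Graph Laplacian and Fiedler vector.}
Let $W$ be a symmetric $m\times m$ matrix with positive entries, and let $\one$ be the all-ones vector. The unnormalized Laplacian of $W$ is $L=\operatorname{diag}(W\one)-W$. Since $x^TLx=\sum_{i<j}W_{ij}(x_i-x_j)^2$, the smallest non-zero eigenvalue of $L$ is its smallest eigenvalue on the subspace $\one^\perp$. A corresponding eigenvector is a \emph{Fiedler vector} of $W$. We say that the Fiedler vector \emph{recovers} a partition $A,B$ of $[m]$ if this eigenvalue is simple, and the vector is strictly positive on one of the two sets and strictly negative on the other.

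\paragraph{Partitioning and merging.}
The scheme analyzed in \cite{sdsr} splits the species by the signs of the Fiedler vector of $\bar S$. Each part then receives one species of the other part as an outgroup, and a subroutine builds an unrooted tree on each enlarged part. Finally, the two outgroups are deleted and their former neighbors are joined by an edge.

\section{Theoretical guarantees under the multispecies coalescent model}\label{sec:analysis}

The argument proceeds in three steps.
\begin{itemize}[leftmargin=2em]
\item[I] Section \ref{sec:separation} introduces a \emph{separation condition} on the entries of a matrix, which forces its Fiedler vector to recover a given partition.
\item[II] Section \ref{sec:consistency} shows that $\E[S^g]$ satisfies this condition for $C_L,C_R$. This gives consistency.
\item[III] Section \ref{sec:finite} bounds the number of genes needed for $\bar S$ to satisfy it as well.
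\end{itemize}

\subsection{The separation condition and spectral partitioning}\label{sec:separation}

The following condition is a form of the strict separation property from clustering theory \cite{bbv}.

\begin{definition}[The separation condition]
Let $A,B$ be a partition of $[m]$ into two non-empty sets. A symmetric matrix $W$ \emph{separates} $A$ from $B$ if there is a number $c$ such that, for all $i\neq j$,
\[
W_{ij}>c\ \text{ if $i,j$ are in the same set},\qquad W_{ij}<c\ \text{ if they are in different sets}.
\]
\end{definition}

The next lemma, proved in Appendix \ref{app:separation}, is all the spectral theory we need. It requires no margin in these inequalities and no relation between $|A|$ and $|B|$.

\begin{lemma}\label{lem:separation}
Let $W$ be a symmetric matrix with positive entries. If $W$ separates $A$ from $B$, then the Fiedler vector of $W$ recovers $A,B$.
\end{lemma}

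\subsection{Asymptotic consistency of the partition step}\label{sec:consistency}

We use the distribution of the gene trees only through Properties 1 and 2 of \cite{sdsr}. They are stated there for the delays $\tau^g_{ij}-\tau_{ij}$. In terms of the coalescence times they read as follows.

\begin{prop}\label{prop:1}
The distribution of $\tau^g_{ij}$ depends only on the node $h_{ij}$.
\end{prop}

\begin{prop}\label{prop:2}
If $i,j,l$ are distinct species and $h_{ij}$ lies strictly below $h_{il}$, then $\Pr(\tau^g_{ij}\ge t)\le\Pr(\tau^g_{il}\ge t)$ for all $t$, with strict inequality for $t>\tau_{ij}$.
\end{prop}

\begin{remark}
The MSC model has both properties. The hazard rate of $\tau^g_{ij}$ is determined by $h_{ij}$, which gives the first. For the second, the hazard rates of $\tau^g_{ij}$ and $\tau^g_{il}$ agree except between the times $\tau_{ij}$ and $\tau_{il}$, where the former is positive and the latter is zero.
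\end{remark}

The following lemma and theorem are proved in Appendix \ref{app:consistency}.

\begin{lemma}\label{lem:mean}
Under Properties \ref{prop:1} and \ref{prop:2}, $\E[S^g_{ij}]=w(h_{ij})$ for a positive function $w$ on the nodes of $\T$, which equals $1$ at the terminal nodes and strictly decreases towards the root.
\end{lemma}

\begin{theorem}\label{thm:consistency}
Let the gene trees be i.i.d.\ with a distribution that satisfies Properties \ref{prop:1} and \ref{prop:2}. Then the probability that the Fiedler vector of $\bar S$ recovers the clans $C_L,C_R$ tends to one as $K\to\infty$.
\end{theorem}

This contains \cite[Theorem 3]{sdsr}, which assumes in addition that the Fiedler vector of $\E[S^g]$ has no zero entry and belongs to a simple eigenvalue.

\subsection{Guarantee for a finite number of genes}\label{sec:finite}

We first recall two parameters from \cite{sdsr}. One is $S_{\min}=\min_{i,j}\E[S^g_{ij}]$. The other is defined through the ultrametric tree $\T_E$ whose similarity matrix is $\E[S^g]$. This tree has the topology of $\T$ and positive edge weights, and the similarity $S_E$ of two of its nodes is the product of the weights on the path between them. Being ultrametric means that all terminal nodes have the same similarity to the root. The \emph{separation parameter} is $s_r=\max\{S_E(r,h_L),S_E(r,h_R)\}$.

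Lemma \ref{lem:mean} makes $\T_E$ explicit. All terminal nodes below a node $h$ have the same similarity to $h$, and its square must be $w(h)$. The edge from $h$ to its parent $h'$ must therefore have weight $\sqrt{w(h')/w(h)}<1$, and by telescoping these weights do give an ultrametric tree with similarity matrix $\E[S^g]$. Hence
\[
S_{\min}=w(r),\qquad s_r^2=\frac{w(r)}{\min\{w(h_L),w(h_R)\}}\in(0,1).
\]
Since $w$ decreases towards the root, it follows that
\begin{equation}\label{eq:gap}
\E[S^g_{ij}]=S_{\min}\ \text{ for } i\in C_L,\ j\in C_R,
\qquad
\E[S^g_{ij}]\ge\frac{S_{\min}}{s_r^2}\ \text{ for } i,j\in C_L \text{ or } i,j\in C_R .
\end{equation}

We can now state the main result. Its proof is in Appendix \ref{app:finite}.

\begin{theorem}\label{thm:finite}
Let the $K$ gene trees be i.i.d.\ under the MSC+GTR model, or under any distribution that satisfies Properties \ref{prop:1} and \ref{prop:2}, and let $\bar S$ be given by Eq.\ \eqref{eq:similarity}. If $\epsilon>0$ and
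\begin{equation}\label{eq:K}
K\ \ge\ \frac{24}{(1-s_r^2)^2\,S_{\min}}\,\log\frac m\epsilon ,
\end{equation}
then with probability larger than $1-\epsilon$ the Fiedler vector of $\bar S$ recovers the clans $C_L,C_R$.
\end{theorem}

\begin{remark}
Theorem \ref{thm:finite} implies \cite[Theorem 4]{sdsr} in full. That theorem asserts the recovery of $C_L,C_R$ with the same probability when, for universal constants $c_1,c_2$,
\[
K\ \ge\ \frac{\eta^3}{(1-s_r^2)^2\,S_{\min}^2}\,\log\frac m\epsilon\ \times
\begin{cases}
c_1 & \text{if }\xi\le\frac12,\\
c_2\,m^{2+2\log_2\xi} & \text{if }\xi>\frac12.
\end{cases}
\]
Here $\eta=\max\{|C_L|,|C_R|\}/\min\{|C_L|,|C_R|\}$ is the imbalance at the root, and $\xi$ is an upper bound on the edge similarities of $\T$. We have $\eta\ge1$ and $S_{\min}\le1$, and also $m^{2+2\log_2\xi}\ge1$ when $\xi>\frac12$. So with $c_1=c_2=24$ this condition implies Eq.\ \eqref{eq:K}. The gain can be large. For a caterpillar tree, the factor $\eta^3$ alone equals $(m-1)^3$.
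\end{remark}

The guarantee for one round of partitioning and merging \cite[Proposition 1]{sdsr} also holds under the weaker condition.

\begin{proposition}\label{prop:merge}
In the setting of Theorem \ref{thm:finite}, let $K$ satisfy Eq.\ \eqref{eq:K}, and suppose that on each enlarged part the subroutine returns the topology induced by $\T$. Then with probability larger than $1-\epsilon$ the merged tree has the unrooted topology of $\T$.
\end{proposition}

\section{Discussion}\label{sec:discussion}

The partition step uses only the signs of the Fiedler vector. A perturbation argument certifies these signs by showing that the whole vector moves by less than its smallest entry. This calls for an eigengap and a bound on a matrix norm, and it is how the imbalance and the powers of $m$ enter. Lemma \ref{lem:separation} certifies the signs without locating the vector, so none of these quantities appear.

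Like the theorems of \cite{sdsr}, our results concern exact gene similarities, the unnormalized Laplacian, and partitioning by signs. The implemented algorithm uses normalized Laplacians and constrained $k$-means, which we do not analyze. We also neither use nor reprove the auxiliary result \cite[Theorem 2]{sdsr} on tree similarities that need not be ultrametric. On the other hand, Lemma \ref{lem:separation} does not depend on how the matrix was obtained. To treat similarities estimated from finite sequences, it would thus be enough to bound the error of each entry separately.

\appendix

\section{Proof of Lemma \ref{lem:separation}}\label{app:separation}

We use the symmetric case of Perron's theorem: \emph{the largest eigenvalue $\rho$ of a symmetric matrix $P$ with positive entries is simple and has a positive eigenvector.} For completeness we recall the standard proof. A unit eigenvector $u$ for $\rho$ maximizes $u^TPu$ over unit vectors. It cannot have entries of both signs, since taking absolute values would then increase $u^TPu$. So $u\ge0$ up to sign, and $\rho u=Pu$ shows that no entry of $u$ is zero. Two such vectors are never orthogonal, so $\rho$ is simple.

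\begin{proof}[Proof of Lemma \ref{lem:separation}]
Let $L$ be the Laplacian of $W$, let $c$ be the number in the separation condition, and set
\[
M=L+c\,\one\one^T .
\]
For $i\ne j$, the entry $M_{ij}=c-W_{ij}$ is negative if $i,j$ are in the same set, and positive otherwise. Let $D$ be the diagonal matrix with entries $+1$ on $A$ and $-1$ on $B$. Then $DMD$ is similar to $M$, and all its off-diagonal entries are negative. For large $t$, Perron's theorem thus applies to $tI-DMD$. It shows that the smallest eigenvalue of $M$ is simple, with an eigenvector $v=Du$ where $u$ is positive. That is, $v$ is positive on $A$ and negative on $B$.

Since $M\one=cm\one$, the vector $\one$ is also an eigenvector of the symmetric matrix $M$. It is not a multiple of $v$, so it belongs to a different eigenvalue, and hence $v\in\one^\perp$. On this subspace $M$ and $L$ coincide. Therefore the smallest eigenvalue of $L$ on $\one^\perp$ is simple, and $v$ is the Fiedler vector.
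\end{proof}

\section{Proofs of Lemma \ref{lem:mean} and Theorem \ref{thm:consistency}}\label{app:consistency}

\begin{proof}[Proof of Lemma \ref{lem:mean}]
By Property \ref{prop:1}, the formula $w(h_{ij})=\E[S^g_{ij}]$ defines a function on the nodes of $\T$. It equals $1$ at terminal nodes and lies in $(0,1)$ at internal nodes. Let $h$ be an internal node with parent $h'$, and choose species $i,j,l$ with $h_{ij}=h$ and $h_{il}=h'$. Every random variable $\tau\ge0$ satisfies $\E[e^{-\kappa\tau}]=1-\int_0^\infty\kappa e^{-\kappa t}\Pr(\tau\ge t)\,dt$. Hence, by Property \ref{prop:2},
\[
w(h)-w(h')=\int_0^\infty\kappa e^{-\kappa t}\big(\Pr(\tau^g_{il}\ge t)-\Pr(\tau^g_{ij}\ge t)\big)\,dt>0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:consistency}]
By Lemma \ref{lem:mean}, $\E[S^g]$ separates $C_L$ from $C_R$, with any $c$ strictly between $w(r)$ and $\min\{w(h_L),w(h_R)\}$. Separation is a finite set of strict inequalities, so by the law of large numbers $\bar S$ satisfies it with probability tending to one. Now apply Lemma \ref{lem:separation}.
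\end{proof}

\section{Proofs for a finite number of genes}\label{app:finite}

We use the multiplicative Chernoff bound \cite[Theorem 1.1]{dp}: \emph{if $\bar X$ is the average of $K$ i.i.d.\ random variables in $[0,1]$ with mean $\mu$, and $0<\delta<1$, then each of the events $\bar X>(1+\delta)\mu$ and $\bar X<(1-\delta)\mu$ has probability at most $e^{-K\mu\delta^2/3}$.}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
We may assume that $\epsilon\le1$. Set $\delta=(1-s_r^2)/2$, so that $s_r^2=1-2\delta$. For each pair of distinct species, consider the inequality
\begin{equation}\label{eq:good}
\bar S_{ij}\le(1+\delta)S_{\min}\ \text{ if } h_{ij}=r,
\qquad
\bar S_{ij}\ge\frac{1-\delta}{1-2\delta}\,S_{\min}\ \text{ if } h_{ij}\ne r .
\end{equation}
By Eq.\ \eqref{eq:gap} and the Chernoff bound, it fails with probability at most $e^{-KS_{\min}\delta^2/3}$, which is at most $(\epsilon/m)^2$ by Eq.\ \eqref{eq:K}. There are fewer than $m^2$ pairs, so with probability larger than $1-\epsilon$, Eq.\ \eqref{eq:good} holds for all of them. Since $(1+\delta)(1-2\delta)<1-\delta$, the matrix $\bar S$ then separates $C_L$ from $C_R$, and Lemma \ref{lem:separation} completes the proof.
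\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:merge}]
By Theorem \ref{thm:finite}, with probability larger than $1-\epsilon$ the two parts are $C_L$ and $C_R$. For any outgroup $O\in C_R$, the unrooted tree induced by $\T$ on $C_L\cup\{O\}$ is the subtree rooted at $h_L$, with $O$ attached to $h_L$. The same holds with $L$ and $R$ exchanged. The merging step therefore joins these two subtrees by an edge from $h_L$ to $h_R$, which gives $\T$ with its root suppressed.
\end{proof}

\end{document}
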